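# Local Search Is Optimal for Maximizing Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Local search gave the first approximation algorithms for maximizing a non-negative submodular function. Dobzinski and Mor composed local maxima recursively, obtained a ratio of $\frac25$, and asked whether deeper recursion does better. The optimal ratio $\frac12$ was reached by a different method, the double greedy algorithm.

This paper gives an explicit potential function, every local maximum of which is a $\frac12$-approximation. The guarantee survives constraints: we obtain $\frac12-\epsilon$ over every solvable convex set that contains the center of the cube. In particular, we obtain the optimal ratio for the bases of a matroid that splits into two bases, and for the independent sets of a matroid that is covered by two independent sets. We also answer the question of Dobzinski and Mor. The guarantee of their recursion rises with the depth to at least $\sqrt2-1$, but at no depth does it exceed $\frac5{11}$.

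## 1 Introduction

Let $M$ be a ground set of $m$ elements. A function $f:2^M\to\mathbb R$ is *submodular* if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$. Our goal is to maximize a non-negative submodular $f$ that is accessed by value queries. We write $OPT$ for a maximizer. For $x\in[0,1]^M$, let $R(x)$ contain each element $e$ independently with probability $x_e$. The *multilinear extension* of $f$ is $F(x)=\mathbb E[f(R(x))]$.

Feige, Mirrokni and Vondrák [8] proved that local search gives $\frac13$, that local search on a smoothed objective gives $\frac25$, and that beating $\frac12$ takes exponentially many queries. Refinements of local search reached $0.41$ [12] and $0.42$ [10]. Buchbinder, Feldman, Naor and Schwartz [4] then attained $\frac12$ with the double greedy algorithm, which was later derandomized [2].

Dobzinski and Mor [7] returned to local search. They improve on a local maximum $S$ by searching once among the subsets of $S^c$ and once among its supersets, and their analysis tracks the three values $f(OPT)$, $f(\emptyset)$ and $f(M)$. Their question about deeper recursion is an instance of a more basic one: can local search reach the optimal ratio? For monotone functions under a matroid constraint, Filmus and Ward [11] showed that it can, provided it climbs a suitable auxiliary potential. To our knowledge, no such potential was known for the non-monotone problem.

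We construct one. It has a term that looks at subsets and a term that looks at supersets, and it needs no recursion. Scalar functions are applied to vectors coordinatewise.

**Theorem 1.1.** *Let $u(x)=\frac34-(1-x)^2$ and $w(x)=\frac14+x^2$, and define on $[\frac14,\frac34]^M$*

$$\Phi(x)=\int_0^1\frac{F\big(t\,u(x)\big)-f(\emptyset)}{2t}\,dt+\int_0^1\frac{F\big((1-t)\mathbf 1+t\,w(x)\big)-f(M)}{2t}\,dt .$$

*If no change of a single coordinate of $x$ increases $\Phi$, then $F(x)\ge\frac12f(OPT)$.*

The proof bounds $\frac12f(O)-F(x)$ by one directional derivative of $\Phi$, and the direction is an affine function of $\mathbf 1_O$. This lets us impose constraints. For a compact convex set $P\subseteq[0,1]^M$, let $\mathrm{opt}(P)$ be the maximum of $\mathbb E[f(O)]$ over all random sets $O$ with $\mathbb E[\mathbf 1_O]\in P$. In particular, $\mathrm{opt}(P)\ge\max_{y\in P}F(y)$. We call $P$ *solvable* if we can maximize linear functions over it.

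**Theorem 1.2.** *Fix $0<p<1$ and let*

$$\lambda=\frac{2\sqrt{p(1-p)}}{1+2\sqrt{p(1-p)}} .$$

*There is a randomized algorithm that, for every solvable $P$ containing $p\mathbf 1$, runs in time $\mathrm{poly}(m,1/\epsilon)$ and returns $x\in P$ with $\mathbb E[F(x)]\ge(\lambda-\epsilon)\,\mathrm{opt}(P)$. For $p=\frac12$ the ratio is $\frac12-\epsilon$, and the constant $\frac12$ is optimal.*

The set $P$ need not be down-closed. Rounding gives the following.

**Corollary 1.3.** *Fix $k\ge2$. There is a $\big(\frac{2\sqrt{k-1}}{k+2\sqrt{k-1}}-\epsilon\big)$-approximation for maximizing $f$ over*

1. *the bases of a matroid whose ground set is a disjoint union of $k$ bases;*
2. *the independent sets of a matroid whose ground set is a union of $k$ independent sets.*

*For $k=2$ the ratio is $\frac12-\epsilon$, and the constant $\frac12$ is optimal for both problems.*

For $k=2$, the best earlier ratios that we know of are $\frac14$ for the first problem [17] and $0.401$ for the second [3]. The first problem includes choosing exactly half of each of many groups of even size. The second, with $k=3$, gives $0.485$ for the forests of a simple planar graph. Some assumption on the matroid is necessary. In general no constant ratio is possible over bases [17], and no ratio above $0.478$ is possible over independent sets [12] (see also [9]).

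Finally, we analyze the recursion of [7] itself.

**Theorem 1.4.** *Let $\rho_0=\frac13$ and $\rho_{k+1}=\frac{1+\rho_k}{3+\rho_k}$. At depth $2k$, the Dobzinski–Mor recursion with $(1+\epsilon)$-local maxima guarantees a ratio of $\rho_k-O_k(\epsilon)$. The sequence $\frac13,\frac25,\frac7{17},\frac{12}{29},\dots$ converges to $\sqrt2-1$. On the other hand, there is a function on 12 elements for which, at every depth, a valid choice of local maxima and ties gives at most $\frac5{11}f(OPT)$.*

**Relation to earlier work.** Local search on an auxiliary objective was applied to directed cuts in [1]. Integrating $F(tx)/t$ along a ray comes from [11] and from its continuous version [18]. Guarantees in the form of a linear upper bound are studied in [13]. The rule that our local maxima obey is a form of the double greedy rule of [4], and the weights in Lemma 2.3 are those of the asymmetric double greedy analysis (see [14, 3]). For a single cardinality constraint, the ratio $\lambda$ was obtained by continuous double greedy in [5]. The map $y\mapsto\frac14+\frac y2$ is Trevisan's rounding for directed cuts [16]. What is new here is the potential, the inequality it satisfies, and their consequences for general constraints.

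Our algorithm estimates $\nabla\Phi$ by sampling, so it is randomized. We leave open a deterministic combinatorial version, as well as the exact limit in Theorem 1.4.

## 2 A $\frac12$-Approximation by Local Search

We first explain where the potential comes from (Subsection 2.1). The formal description and the analysis start in Subsection 2.2.

### 2.1 Warm-Up: A Fixed Point That Gives $\frac12$

Fix a point $x$. Let $A_e$ be the average of $\partial_eF$ on the segment from $\mathbf 0$ to $x$, and let $C_e$ be its average on the segment from $\mathbf 1$ to $x$. Integrating along the two segments gives

$$2F(x)-f(\emptyset)-f(M)=\sum_e\big(x_eA_e-(1-x_e)C_e\big).$$

The segment from $\mathbf 1_{OPT}$ to $x$ lies coordinatewise between these two segments. Submodularity therefore gives $A_e\ge C_e$ and

$$f(OPT)-F(x)\le\sum_{e\in OPT}(1-x_e)A_e-\sum_{e\notin OPT}x_eC_e .$$

Suppose that $(1-x_e)A_e+x_eC_e=0$ for every $e$. Then $e$ contributes $\big(x_e^2+(1-x_e)^2\big)(A_e-C_e)$ to the first right-hand side, and $x_e(1-x_e)(A_e-C_e)$ to the second. The former is at least twice the latter, so $F(x)\ge\frac12f(OPT)$.

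However, the vector field $(1-x_e)A_e+x_eC_e$ is in general not a gradient, so local search cannot be used to find such a point. We fix this by moving the ends of the two segments from $x$ to points $u(x)\le x\le w(x)$. If $u'$ is proportional to $1-x$ and $w'$ is proportional to $x$, the field becomes a gradient. Moving the ends costs a term of order $(x_e-\frac12)^2(A_e-C_e)$. The comparison of $x_e^2+(1-x_e)^2$ with $2x_e(1-x_e)$ has enough slack to pay for it.

### 2.2 The Algorithm

Given $p$, let

$$r=\frac{\sqrt p}{\sqrt p+\sqrt{1-p}},\qquad\text{so that}\qquad \lambda=2r(1-r),\quad r^2=(1-\lambda)p .$$

The reader may keep in mind the case $p=r=\lambda=\frac12$.

**Definition 2.1.** Let $B=[r^2,\,2r-r^2]^M$. For $x\in B$ let

$$u(x)=x-\frac{(x-r)^2}{2(1-r)},\qquad w(x)=x+\frac{(x-r)^2}{2r},$$

$$\Phi(x)=(1-r)\int_0^1\frac{F(t\,u(x))-f(\emptyset)}{t}\,dt+r\int_0^1\frac{F((1-t)\mathbf 1+t\,w(x))-f(M)}{t}\,dt .$$

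We check in Subsection 2.5 that $u(x)$ and $w(x)$ lie in $[0,1]^M$. Both numerators are polynomials that vanish at $t=0$, so $\Phi$ is a polynomial. For $r=\frac12$ it is the potential of Theorem 1.1.

The search takes place in

$$K=r^2\mathbf 1+\lambda P=(1-\lambda)\,p\mathbf 1+\lambda P .$$

The first expression shows that $K\subseteq B$, and the second shows that $K\subseteq P$. We measure how far $x\in K$ is from being stationary by

$$\mathrm{gap}(x)=\max_{v\in K}\,\langle\nabla\Phi(x),\,v-x\rangle .$$

Every local maximum of $\Phi$ on $K$ has gap $0$.

Write $f_e(S)=f(S\cup\{e\})-f(S\setminus\{e\})$. A *gradient sample* at $x$ draws $t$ uniformly from $[0,1]$, draws $R=R(t\,u(x))$ and $R'=R((1-t)\mathbf 1+t\,w(x))$, and returns the vector with coordinates

$$(1-x_e)f_e(R)+x_ef_e(R').$$

It makes $O(m)$ queries. By Claim 2.4 below, its expectation is $\nabla\Phi(x)$.

Let $\gamma=\epsilon\min(p,1-p)$, $L=1/\min(r,1-r)$, $\eta=\gamma/(Lm^2)$ and $T=\lceil4m/(\eta\gamma)\rceil$, where $0<\epsilon<1$.

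**$LS_\epsilon(f,P,p)$:**

1. Let $x^1=p\mathbf 1$.
2. For $i=1,\dots,T$:
   - Let $g^i$ be the average of $\lceil16m^2/\gamma^2\rceil$ independent gradient samples at $x^i$.
   - Let $v^i$ maximize $\langle g^i,v\rangle$ over $v\in K$, and set $x^{i+1}=x^i+\eta(v^i-x^i)$.
3. Return $x^i$ for a uniformly random $i\in\{1,\dots,T\}$.

The numbers of queries, linear optimizations over $P$ and real arithmetic operations are all polynomial in $m$ and $1/\epsilon$.

### 2.3 Proof of Theorems 1.1 and 1.2

We begin by showing that the search converges. Let $V=f(OPT)$ denote the unconstrained maximum.

**Lemma 2.2.** *The output $x$ of the algorithm satisfies $\mathbb E[\mathrm{gap}(x)]\le\gamma V$.*

*Proof.* Since $f$ takes values in $[0,V]$, we have $|\partial_eF|\le V$ and $|\partial_j\partial_eF|\le2V$. By Claim 2.4, on $B$ we have $|\partial_e\Phi|\le V$ and $|\partial_j\partial_e\Phi|\le LV$ for all $j,e$.

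Each coordinate of a gradient sample lies in $[-V,V]$. Hence the error $\Delta_i=\|g^i-\nabla\Phi(x^i)\|_1$ has expectation at most $\gamma V/4$. Any two points of $K$ differ by at most $1$ in each coordinate, so the choice of $v^i$ gives

$$\langle\nabla\Phi(x^i),v^i-x^i\rangle\ge\mathrm{gap}(x^i)-\Delta_i .$$

By Taylor's theorem,

$$\Phi(x^{i+1})-\Phi(x^i)\ge\eta\big(\mathrm{gap}(x^i)-\Delta_i\big)-\tfrac12\eta^2LVm^2 .$$

The left-hand sides sum to at most $mV$. Summing over $i$, dividing by $\eta T$ and taking expectations,

$$\mathbb E[\mathrm{gap}(x)]\le\frac{mV}{\eta T}+\frac{\gamma V}4+\frac{\eta LVm^2}2\le\gamma V.\qquad\square$$

The next lemma is the heart of the paper. Subsections 2.4 and 2.5 contain its proof.

**Lemma 2.3 (main lemma).** *For every submodular $f$, every $x\in B$ and every $O\subseteq M$,*

$$\lambda f(O)+(1-r)^2f(\emptyset)+r^2f(M)\;\le\;F(x)+\big\langle\nabla\Phi(x),\;r^2\mathbf 1+\lambda\mathbf 1_O-x\big\rangle .$$

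*Proof of Theorem 1.1.* Take $r=\frac12$ and $O=OPT$. The point $\frac14\mathbf 1+\frac12\mathbf 1_O$ lies in $B$. Since no coordinate of $x$ can be improved, every term of the inner product in Lemma 2.3 is at most $0$. The theorem follows because $f(\emptyset),f(M)\ge0$. $\square$

*Proof of Theorem 1.2.* Let $O$ be a random set that attains $\mathrm{opt}(P)$. The expectation of $r^2\mathbf 1+\lambda\mathbf 1_O$ lies in $K$. Averaging Lemma 2.3 over $O$ gives, for every $x\in K$,

$$F(x)\ge\lambda\,\mathrm{opt}(P)-\mathrm{gap}(x).$$

Now let $q=\min(p,1-p)$. Consider the random set that equals $OPT$ with probability $q$ and $OPT^c$ with probability $q$. With the remaining probability it equals $\emptyset$ if $p\le\frac12$, and $M$ otherwise. Its marginals are $p\mathbf 1$, so $\mathrm{opt}(P)\ge qV$. By Lemma 2.2, $\mathbb E[\mathrm{gap}(x)]\le\epsilon\,\mathrm{opt}(P)$, which proves the ratio.

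For optimality, take $P=[0,1]^M$ and sample $R(x)$. This solves the unconstrained problem, where any constant above $\frac12$ requires exponentially many queries [8]. $\square$

### 2.4 Proof Overview

Fix $x\in B$, and write $u=u(x)$ and $w=w(x)$. For each element define

$$A_e=\int_0^1\partial_eF(tu)\,dt,\qquad G_e=\partial_eF(x),\qquad C_e=\int_0^1\partial_eF\big((1-t)\mathbf 1+tw\big)\,dt .$$

The main lemma rests on three claims, which are proved in Subsection 2.5.

**Claim 2.4.** *We have $\partial_e\Phi(x)=(1-x_e)A_e+x_eC_e$. If $f$ takes values in $[0,V]$, then $|\partial_e\Phi|\le V$ and $|\partial_j\partial_e\Phi|\le LV$.*

**Claim 2.5.** *We have $A_e\ge G_e\ge C_e$ for every $e$, and*

$$f(\emptyset)\le F(x)-\sum_e\big(u_eA_e+(x_e-u_e)G_e\big),$$

$$f(M)\le F(x)+\sum_e\big((1-w_e)C_e+(w_e-x_e)G_e\big).$$

**Claim 2.6.** *For every $O\subseteq M$ we have $f(O)\le F(x)+\langle\nabla\Phi(x),\mathbf 1_O\rangle-\sum_ex_eC_e$.*

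We first derive the lemma from the claims.

*Proof of Lemma 2.3.* Add the bounds on $f(O)$, $f(\emptyset)$ and $f(M)$ with weights $\lambda$, $(1-r)^2$ and $r^2$. These weights sum to $1$. So the left-hand side of the lemma is at most $F(x)+\lambda\langle\nabla\Phi(x),\mathbf 1_O\rangle+\sum_eH_e$. Dropping the subscript $e$,

$$H=-\lambda xC-(1-r)^2\big(uA+(x-u)G\big)+r^2\big((1-w)C+(w-x)G\big).$$

By Claim 2.4, it suffices to show for each element that

$$D=(r^2-x)\big((1-x)A+xC\big)-H\ \ge\ 0 .$$

Let $s=x-r$, so that $x-u=\frac{s^2}{2(1-r)}$ and $w-x=\frac{s^2}{2r}$. Expanding shows that

$$(r^2-x)(1-x)+(1-r)^2x=s^2,\qquad (r^2+\lambda-x)x-r^2(1-x)=-s^2 .$$

The coefficients of $A$, $C$ and $G$ in $D$ are therefore

$$\begin{aligned}
A:&\quad (r^2-x)(1-x)+(1-r)^2u&&=s^2-\tfrac{1-r}2s^2=\tfrac{1+r}2s^2,\\
C:&\quad (r^2+\lambda-x)x-r^2(1-w)&&=-s^2+\tfrac r2s^2=-\tfrac{2-r}2s^2,\\
G:&\quad (1-r)^2(x-u)-r^2(w-x)&&=\tfrac{1-2r}2s^2 .
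\end{aligned}$$

Hence

$$D=\frac{s^2}2\Big((1+r)(A-G)+(2-r)(G-C)\Big),$$

and this is non-negative by Claim 2.5. $\square$

### 2.5 Proofs

#### 2.5.1 Observations

We have $\partial_eF(y)=\mathbb E[f_e(R(y))]$, which does not depend on $y_e$. If $y\le y'$, we can couple the two random sets so that $R(y)\subseteq R(y')$. Submodularity then gives

$$y\le y'\quad\Longrightarrow\quad\nabla F(y)\ge\nabla F(y').\tag{1}$$

For a scalar $x\in[r^2,2r-r^2]$, Definition 2.1 can be rewritten as

$$w(x)=\frac{x^2+r^2}{2r},\qquad 1-u(x)=\frac{(1-x)^2+(1-r)^2}{2(1-r)} .$$

Since $x^2\le x\le2r-r^2$ and $(1-x)^2\le1-x\le1-r^2$, both expressions are at most $1$. Thus

$$0\le u(x)\le x\le w(x)\le1 .\tag{2}$$

Differentiating the same expressions gives

$$(1-r)\,u'(x)=1-x,\qquad r\,w'(x)=x .\tag{3}$$

#### 2.5.2 Proof of Claim 2.4

When we differentiate under the integrals, the factor $t$ from the chain rule cancels the denominator. So

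$$\partial_e\Phi(x)=(1-r)u'(x_e)A_e+r\,w'(x_e)C_e,$$

and (3) gives the formula.

The bound $|\partial_e\Phi|\le V$ follows from $|A_e|,|C_e|\le V$. Neither $A_e$ nor $C_e$ depends on $x_e$, so $|\partial_e^2\Phi|=|C_e-A_e|\le2V\le LV$. For $j\ne e$,

$$|\partial_jA_e|\le u'(x_j)\int_0^1t\cdot2V\,dt\le\frac V{1-r},$$

and in the same way $|\partial_jC_e|\le V/r$. Hence $|\partial_j\partial_e\Phi|\le LV$. $\square$

In particular, $\Phi$ is a concave quadratic in each coordinate. When $A_e>C_e$, the best value of $x_e$ is $A_e/(A_e-C_e)$, clipped to the interval. This is the double greedy rule, applied to averaged marginals.

#### 2.5.3 Proof of Claim 2.5

By (2), we have $tu\le x\le(1-t)\mathbf 1+tw$ for all $t\in[0,1]$. Together with (1), this gives $A_e\ge G_e\ge C_e$.

Integrating the gradient along the two segments gives

$$F(u)-f(\emptyset)=\sum_eu_eA_e,\qquad f(M)-F(w)=\sum_e(1-w_e)C_e .$$

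By (1), the gradient is at least $G$ on the segment from $u$ to $x$, and at most $G$ on the segment from $x$ to $w$. Both segments have non-negative directions, so

$$F(x)-F(u)\ge\sum_e(x_e-u_e)G_e,\qquad F(w)-F(x)\le\sum_e(w_e-x_e)G_e .$$

Adding each identity to the inequality below it proves the claim. $\square$

#### 2.5.4 Proof of Claim 2.6

Let $z(t)=tx+(1-t)\mathbf 1_O$ and $Z_e=\int_0^1\partial_eF(z(t))\,dt$. By (2),

$$tu\le z(t)\le(1-t)\mathbf 1+tw,$$

so (1) gives $A_e\ge Z_e\ge C_e$. Therefore

$$f(O)-F(x)=\sum_{e\in O}(1-x_e)Z_e-\sum_{e\notin O}x_eZ_e\le\sum_{e\in O}(1-x_e)A_e-\sum_{e\notin O}x_eC_e .$$

By Claim 2.4, the right-hand side equals $\sum_{e\in O}\partial_e\Phi(x)-\sum_{e\in M}x_eC_e$. $\square$

## 3 Applications

### 3.1 Matroids

We use the following known form of pipage rounding.

**Theorem 3.1 ([6, 17]).** *Given a point $x$ in the base polytope of a matroid, one can sample in polynomial time a base $S$ with $\mathbb E[f(S)]\ge F(x)$ for every submodular $f$. The same holds for the independent set polytope and independent sets.*

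*Proof of Corollary 1.3.* Both polytopes are solvable by the greedy algorithm. In both cases $M$ can be partitioned into $k$ feasible sets, and the average of their indicator vectors is $\frac1k\mathbf 1$. Apply Theorem 1.2 with $p=\frac1k$ and round with Theorem 3.1.

For optimality when $k=2$, note that the free matroid makes the second problem the unconstrained one. For the first problem, pair each element with a dummy element that $f$ ignores, and let the bases be the sets that contain exactly one element of each pair. This again encodes the unconstrained problem, so the lower bound of [8] applies. $\square$

### 3.2 Online Maximization

Let $f_1,\dots,f_T:2^M\to[0,1]$ be submodular functions fixed in advance, with multilinear extensions $F_1,\dots,F_T$. In round $i$ we choose $x^i\in P$, and only then may we query $f_i$. Without constraints, Roughgarden and Wang [15] obtained the ratio $\frac12$ with regret $O(m\sqrt T)$. The main lemma extends this to constraints.

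**Corollary 3.2.** *If $p\mathbf 1\in P$, there is an algorithm that makes $O(m)$ queries and one Euclidean projection per round, such that for every $O$ with $\mathbf 1_O\in P$,*

$$\sum_i\mathbb E[F_i(x^i)]\ge\lambda\sum_if_i(O)-m\sqrt T .$$

*Proof.* We run online gradient ascent [19]. Let $x^1=p\mathbf 1$, let $g^i$ be one gradient sample for $f_i$ at $x^i$, and let $x^{i+1}$ be the projection of $x^i+g^i/\sqrt T$ onto $K$.

Let $v=r^2\mathbf 1+\lambda\mathbf 1_O\in K$. Since $\|g^i\|_2^2\le m$,

$$\|x^{i+1}-v\|_2^2\le\|x^i-v\|_2^2-\frac2{\sqrt T}\langle g^i,v-x^i\rangle+\frac mT .$$

Summing and using $\|x^1-v\|_2^2\le m$ gives $\sum_i\langle g^i,v-x^i\rangle\le m\sqrt T$. Take expectations and apply Lemma 2.3 to each $f_i$. $\square$

## 4 The Recursion of Dobzinski and Mor

Let $g$ be a submodular function on a ground set $U$. A set $S$ is a *$\delta$-local maximum* if $g(S)\ge g(T)-\delta$ whenever $T\subseteq S$ or $T\supseteq S$. The recursion of [7] has the following form.

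**$Rec_k(g,U)$:**

1. Choose a $\delta$-local maximum $S$, and let $S^c=U\setminus S$.
2. If $k\ge1$, run $Rec_{k-1}$ on the restriction of $g$ to subsets of $S^c$, obtaining $T_1$.
3. If $k\ge1$, run $Rec_{k-1}$ on the function $T\mapsto g(S^c\cup T)$ over subsets of $S$, obtaining $T_2$.
4. Return the best of $\emptyset$, $U$, $S$, $S^c$ and, if $k\ge1$, $T_1\cup T_2$.

As in the analysis of [7], the deepest calls also compare the first four sets. The $(1+\epsilon)$-local maxima used there are $\delta$-local maxima with $\delta=\epsilon f(OPT)$, because each shifted value that they use is a difference of two values of $f$.

The procedure commutes with complementation. If a run on $g$ returns $T$, then a corresponding run on $X\mapsto g(U\setminus X)$ returns $U\setminus T$.

### 4.1 The Guarantee Improves with the Depth

Let $O$ maximize $g$, and write

$$o=g(O),\quad a=g(\emptyset),\quad b=g(U),\quad c=g(S^c),\quad d=o-g(S).$$

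We write $\gtrsim$ for an inequality that holds up to $O_k(\delta)$. Submodularity and local maximality give the following inequalities, all of which appear in [7]:

$$g(O\setminus S)\ge o+a-g(O\cap S)\gtrsim a+d,\tag{4}$$

$$g(O\cup S^c)\ge o+b-g(O\cup S)\gtrsim b+d,\tag{5}$$

$$c\ge g(O\setminus S)+b-g(O\cup S)\gtrsim a+b+2d-o,\tag{6}$$

$$g(T_1\cup T_2)\ge g(T_1)+g(S^c\cup T_2)-c.\tag{7}$$

Call a pair $(\alpha,\beta)$ of non-negative numbers with $\alpha+\beta\le1$ *valid at depth $k$* if every run of $Rec_k$, on every submodular $g$, returns a value

$$\gtrsim(1-\alpha-\beta)\,o+\alpha a+\beta b .$$

By complementation, $(\beta,\alpha)$ is then valid too. Inequality (6) says that $2g(S)+c\gtrsim o+a+b$, so $(\frac13,\frac13)$ is valid at depth $0$.

**Claim 4.1.** *If $(\alpha,\alpha)$ is valid at depth $k$, then $(\frac\alpha2,\frac12)$ is valid at depth $k+1$, and $\big(\frac1{2(2-\alpha)},\frac1{2(2-\alpha)}\big)$ is valid at depth $k+2$.*

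*Proof.* Consider a call at depth $k+1$. Since $S^c$ is a candidate in Step 2, we have $g(T_1)\ge c$. The subproblem of Step 3 has value $c$ on the empty set and $b$ on the full set. By (5), its optimum is $\gtrsim b+d$. So (7) and (6) give

$$g(T_1\cup T_2)\gtrsim(1-2\alpha)(b+d)+\alpha c+\alpha b\gtrsim b+d+\alpha a-\alpha o .$$

Averaging with $g(S)=o-d$ proves the first statement.

Now consider a call at depth $k+2$. Apply $(\frac\alpha2,\frac12)$ in Step 2 and $(\frac12,\frac\alpha2)$ in Step 3. By (4) and (5),

$$g(T_1)\gtrsim\frac{a+c+(1-\alpha)d}2,\qquad g(S^c\cup T_2)\gtrsim\frac{b+c+(1-\alpha)d}2 .$$

By (7), $g(T_1\cup T_2)\gtrsim\frac{a+b}2+(1-\alpha)d$. Adding $(1-\alpha)g(S)=(1-\alpha)(o-d)$ and dividing by $2-\alpha$ proves the second statement. $\square$

For a non-negative function, a valid pair $(\alpha,\alpha)$ gives the ratio $\rho=1-2\alpha$. By Claim 4.1, two more levels give the ratio

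$$\frac{1-\alpha}{2-\alpha}=\frac{1+\rho}{3+\rho}.$$

This map is a contraction on $[0,1]$ with fixed point $\sqrt2-1$. This proves the first part of Theorem 1.4.

### 4.2 The Guarantee Never Reaches $\frac12$

All local maxima in this subsection are exact. By submodularity, it suffices to check changes of a single element. We write $x_i$ for the indicator of $i\in X$.

Let $N=\{1,\dots,6\}$, and define the submodular function

$$h(X)=x_1(1-x_4)+x_4(1-x_3)+x_2(1-x_5)+x_5(1-x_3)+x_1(1-x_6)+x_2+2x_3 .$$

Let $W=\{1,2,4,5\}$. Then $h(\emptyset)=0$, $h(N)=3$, $h(W)=4$ and $h(\{1,2,3\})=6$. The values of the six singletons are $2,2,2,1,1,0$.

**Claim 4.2.** *At every depth, some run on $h$ returns $W$.*

*Proof.* Changing element $1,2,3,4,5$ or $6$ of $W$ gives the value $3,3,4,4,4$ or $3$, respectively. So we may choose $S=W$. The candidates $\emptyset$, $N$ and $W^c$ have values $0$, $3$ and $2$.

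On $W^c=\{3,6\}$ the function is $2x_3$, so Step 2 may return $T_1=\{3,6\}$. Hence $h(T_1\cup T_2)$ equals the value returned in Step 3, where the function is

$$2+x_1(1-x_4)+x_2(2-x_5).$$

In that call, $\{2,4\}$ is a local maximum of value $4$, and the other three fixed candidates have value at most $3$. Its two subproblems are $2+x_1$ on $\{1,5\}$ and $3+x_2-x_4$ on $\{2,4\}$. They may return $\{1,5\}$ and $\{2\}$, whose union has value $4$.

So no candidate for $h$ has value above $4$, and the run may return $W$. $\square$

Now let $M=N\cup N'$, where $N'=\{1',\dots,6'\}$. Describe a set $T\subseteq M$ by $X=T\cap N$ and $Z=\{i:i'\notin T\}$, and define

$$f(T)=h(X)+h(Z)-3+\sum_{i,j}\kappa_{ij}(1-x_i)(1-z_j).$$

Here $\kappa_{13}=\kappa_{31}=\kappa_{22}=2$, $\kappa_{44}=\kappa_{55}=1$, and all other $\kappa_{ij}$ are $0$.

The function $f$ is submodular, because the last sum is a directed cut function of $T$ and complementation preserves submodularity.

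It is also non-negative. Since $x_1(1-x_4)+x_4(1-x_3)\ge x_1-x_3$, we have $h(X)\ge x_1+x_2+x_3$, and likewise for $Z$. Since $(1-x_i)(1-z_j)\ge\max(0,\,1-x_i-z_j)$, the last sum is at least $3-\sum_{i\le3}(x_i+z_i)$. Adding these bounds gives $f\ge0$.

The set $S=N'$ corresponds to $X=Z=\emptyset$ and has value $5$. The row sums and column sums of $\kappa$ equal the singleton values of $h$. So no single change alters the value, and $S$ is a local maximum. The candidates $\emptyset$, $M$ and $S^c$ have values $0$, $0$ and $3$.

The subproblem of Step 2 is $h(X)$, and the subproblem of Step 3 is $h(Z)$. By Claim 4.2 and complementation, they may return $X=W$ and $Z=W$. The union then has value $4+4-3+0=5$.

Thus the run returns the value $5$ at every depth, while $X=Z=\{1,2,3\}$ has value $6+6-3+2=11$. This completes the proof of Theorem 1.4. $\square$
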